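# Certified Conditional-Value-at-Risk Estimation with a Near-Optimal Number of Full-Order Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyzes how many full-order model (FOM) solves are needed to certify the Conditional-Value-at-Risk (CVaR) of a quantity of interest with a reduced-order model (ROM). We count only FOM solves, and we assume that the ROM error bound is equivalent to the Hilbert-space distance from the state to the snapshot space, as it is for uniformly coercive Galerkin models. The cost is governed by the *risk dimension* $m(\tau)$. This is the smallest dimension of a subspace, chosen with full knowledge of the problem, whose approximation error, magnified by a fixed constant, raises the risk by at most $\tau$. We give a randomized greedy algorithm that returns a guaranteed interval of length at most $\tau$ after an expected $O(\sum_{j\ge0}m(2^j\tau))$ solves. The constants depend only on the quality of the error bound, and not on the quantile level, the parameter dimension, or the distribution. The result holds for every real-valued monotone convex risk functional on $L^p$, $p<\infty$, and has an analogue for global risk-averse design. For CVaR with black-box ROMs and any prescribed bounds on the risk dimensions, the sum is optimal in the worst case, up to constant factors in cost and tolerance. No deterministic rule for selecting snapshots attains it. For relatively compact solution sets, the algorithm inherits algebraic and exponential rates from the widths of the states near the risk region, however slowly the global widths decay.

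**Key words.** reduced-order models, conditional-value-at-risk, greedy algorithms, Kolmogorov widths, certified computation, complexity

**AMS subject classifications.** 41A46, 65C05, 65Y20, 90C15

## 1. Introduction.

Risk-averse engineering design judges a system by its worst outcomes. A standard criterion is $\mathrm{CVaR}_\beta[X]$, the mean of a quantity of interest (QoI) $X$ over its upper tail of probability $1-\beta$. When $X$ depends on the solution of a partial differential equation, each evaluation requires a full-order model (FOM) solve. Heinkenschloss, Kramer, Takhtaganov, and Willcox [12] showed that a reduced-order model (ROM) can replace the FOM if its error is small on the $\epsilon$-risk region, a computable superset of the parameters that produce the tail. They proposed to alternate between locating this region and improving the ROM on it, in the hope of saving solves and reaching higher parameter dimensions. Each task depends on the other: an inaccurate ROM misplaces the region, and a misplaced region wastes snapshots. This paper studies the cost of solving the two together.

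We consider ROMs whose error bound is equivalent, up to a factor $\kappa$, to the distance from the state to the span of the snapshots. Our benchmark is a subspace $W$ chosen with full knowledge of the problem. Let $d_W(\xi)$ be the distance from the state at the parameter $\xi$ to $W$, and define the risk dimension

$$m_K(\tau)=\min\big\{\dim W:\ \mathrm{CVaR}_\beta[X+Kd_W]-\mathrm{CVaR}_\beta[X]\le\tau\big\}.$$

The space $W$ need not be spanned by snapshots. It may be inaccurate where $X$ is far below the tail, and on sets of small probability.

Our main result, Theorem 3.3, shows that a simple algorithm competes with this benchmark. The algorithm draws each snapshot from the tail of a pessimistic ROM prediction, with probability proportional to the error bound. It returns an interval of length at most $\tau$ that always contains $\mathrm{CVaR}_\beta[X]$, and its number $N$ of FOM solves satisfies

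$$\mathbf E N\le 4\log_2(37\kappa)\sum_{j\ge0}m_{48\kappa}(2^j\tau).\tag{1.1}$$

The sum is at most $m_{48\kappa}(\tau)$ times a logarithm of $1/\tau$, and the logarithm disappears under algebraic bounds on the risk dimension. The algorithm uses neither $\kappa$ nor any information about widths. No smoothness in the parameters and no regularity of the distribution of $X$ are required. The theorem covers all real-valued monotone convex risk functionals on $L^p$, $p<\infty$, and Theorem 5.1 extends it to the global minimization of risk over a design set.

We complement (1.1) with three lower bounds for algorithms that access the FOM and the ROMs as black boxes. First, on each problem whose error bounds have relative slack $\theta$, every certifying algorithm needs $m_\theta(\tau)$ solves. Second, for CVaR the whole sum in (1.1) is necessary in the worst case, up to constant factors in cost and tolerance. For $\beta$ close enough to one, this remains true for Monte Carlo methods that may fail with probability $1/4$. Third, the cost of a deterministic certifying algorithm can be arbitrarily large on problems of risk dimension one.

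Several earlier methods adapt ROMs to tails. Heinkenschloss, Kramer, and Takhtaganov [11] restrict greedy enrichment to the $\epsilon$-risk region and make these regions shrink monotonically. Zou, Kouri, and Aquino [20] use local bases, and Pieraccini and Vanzan [15] update ROMs within risk-averse optimization. Related methods for rare events appear in [4, 5]. To our knowledge, none of these works bounds the number of solves by a width localized to the tail. The rate theory of Binev et al. [3] and DeVore, Petrova, and Wojtaszczyk [9] compares greedy spaces with the Kolmogorov widths of a set that is given in advance. Sampling in proportion to residuals goes back to Deshpande, Vempala, and Varadarajan [7, 8] and underlies randomly pivoted Cholesky [6], for which Epperly [10] proved nearly optimal bounds. Those results concern averages under a fixed measure, and we do not improve them. In our problem the relevant set and measure are unknown and must be found with the same solves.

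Our proofs also use ideas from sequential optimization. Selection by upper bounds was applied to Bayesian optimization of CVaR in [14]. Lemma 3.2 is a variant of the determinant arguments in [9] and of the elliptical potential argument for linear bandits [1]. Gap-dependent complexity bounds for certified Lipschitz maximization are due to Bachoc, Cesari, and Gerchinovitz [2] and were sharpened by Zhao [19]; Proposition 4.1 uses their type of perturbation argument. Sui and Tang [18] study hindsight certificates for decisions based on empirical CVaR when one scenario does not constrain another. In that model no bounded ratio to the hindsight optimum is possible.

Section 2 fixes the setting and defines the risk dimension. Section 3 presents the algorithm and the upper bounds, and section 4 proves the lower bounds. Section 5 treats risk-averse design. Section 6 discusses the scope of the results.

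## 2. Problem formulation and background.

Section 2.1 states our assumption on the ROMs, and section 2.2 recalls the facts about risk functionals that we need. Section 2.3 introduces the risk dimension and relates it to the risk region.

### 2.1. The state equation and its reduced-order models.

The parameter $\xi$ has distribution $P$ on a set $\Xi$, which may be finite, finite-dimensional, or infinite-dimensional. Expectation under $P$ is written $\mathbb E$. The symbols $\mathbf E$ and $\mathbf P$ refer to the random choices of an algorithm. The state equation $F(y,\xi)=0$ has a solution $y(\xi)$ in a real separable Hilbert space $H$, and $X(\xi)$ is the QoI. We fix $p\in[1,\infty)$ and assume that $X$ and $\|y\|$ belong to $L^p=L^p(P)$.

For a finite-dimensional subspace $W\subset H$, let $d_W(\xi)=\operatorname{dist}(y(\xi),W)$. For a finite set $S\subset\Xi$, let $V_S=\operatorname{span}\{y(\xi):\xi\in S\}$ and $d_S=d_{V_S}$, with $V_\emptyset=\{0\}$. The snapshots at $S$ determine a ROM output $X_S$ and an error bound $\epsilon_S$.

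**Assumption 2.1.** There is a $\kappa\ge1$ such that, for every finite $S$ and at every point of $\Xi$,

$$|X-X_S|\le\epsilon_S\le\kappa\,d_S,\tag{2.1}$$

$$d_S\le\epsilon_S.\tag{2.2}$$

All functions, and all selections made by algorithms, are assumed measurable.

For example, let $F(\cdot,\xi):H\to H^*$ be strongly monotone with constant $a_0$ and Lipschitz with constant $a_1$. Let $X=s(y)$ with $s$ Lipschitz with constant $L>0$. Take the Galerkin solution $y_S\in V_S$, and set $X_S=s(y_S)$ and $\epsilon_S=L\|F(y_S,\xi)\|_{H^*}/a_0$. The residual bounds and Céa's lemma give

$$L\,d_S\le L\|y-y_S\|\le\epsilon_S\le L(a_1/a_0)^2d_S .$$

After the norm of $H$ is multiplied by $L$, Assumption 2.1 holds with $\kappa=(a_1/a_0)^2$.

If $a_1/a_0$ is an unbounded function of $\xi$, as for lognormal diffusion, we can replace $y$ by $(a_1/a_0)^2y$, provided that its norm is in $L^p$. This leaves the snapshot spaces unchanged and gives (2.1) with $\kappa=1$. For this reason we also prove a bound that does not use (2.2).

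### 2.2. Risk functionals and CVaR.

Let $\mathcal R:L^p\to\mathbb R$ be convex and monotone. Such a functional is continuous and subdifferentiable [17]. Thus for each $Y\in L^p$ there is a $\vartheta\ge0$ in the dual of $L^p$ with

$$\mathcal R[Y']\ge\mathcal R[Y]+\mathbb E[\vartheta(Y'-Y)]\qquad\text{for all }Y'\in L^p.\tag{2.3}$$

The main example is CVaR. With $\beta\in(0,1)$ and $\alpha=1-\beta$,

$$\mathrm{CVaR}_\beta[Y]=\min_{t\in\mathbb R}\big\{t+\alpha^{-1}\mathbb E(Y-t)_+\big\},\tag{2.4}$$

and the $\beta$-quantile $\mathrm{VaR}_\beta[Y]$ is a minimizer [16]. CVaR is subadditive and positively homogeneous. For $Y\ge0$ it lies between $\mathbb EY$ and $\min\{\sup Y,\mathbb EY/\alpha\}$. Its subgradients at $Y$ are the functions $0\le\vartheta\le1/\alpha$ with $\mathbb E\vartheta=1$ that equal $1/\alpha$ on $\{Y>\mathrm{VaR}_\beta[Y]\}$ and vanish on $\{Y<\mathrm{VaR}_\beta[Y]\}$.

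### 2.3. The risk dimension.

**Definition 2.2.** *For $0\le e\in L^p$, let $G(e)=\mathcal R[X+e]-\mathcal R[X]$. For $K,\sigma>0$, the risk dimension is*

$$m_K(\sigma)=\min\{\dim W:\ G(Kd_W)\le\sigma\}.$$

We have $G\ge0$ and $G(0)=0$. The risk dimension is finite, by separability of $H$, dominated convergence, and continuity of $\mathcal R$. It is nonincreasing in $\sigma$ and vanishes for $\sigma\ge G(K\|y\|)$.

For CVaR, an error outside the risk region counts only to the extent that it exceeds the distance to the quantile.

**Lemma 2.3.** *Let $\mathcal R=\mathrm{CVaR}_\beta$, $t=\mathrm{VaR}_\beta[X]$, and let $\vartheta^*$ be a subgradient at $X$. Then*

$$\mathbb E[\vartheta^*e]\le G(e)\le\mathrm{CVaR}_\beta\big[(e-(t-X)_+)_+\big].$$

*Proof.* The first inequality is (2.3). For the second, use the pointwise bound $X+e\le\max\{X,t\}+(e-(t-X)_+)_+$ and subadditivity. By (2.4), $\mathrm{CVaR}_\beta[\max\{X,t\}]\le t+\alpha^{-1}\mathbb E(X-t)_+=\mathrm{CVaR}_\beta[X]$. ∎

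## 3. Adaptive ROM construction for risk estimation.

Section 3.1 states the algorithm and verifies its certificate. Section 3.2 proves the main theorem. Section 3.3 derives convergence rates for CVaR, and section 3.4 replaces exact expectations by sample averages.

### 3.1. The algorithm and its certificate.

We abbreviate $X_{S_k},\epsilon_{S_k},d_{S_k},V_{S_k}$ by $X_k,\epsilon_k,d_k,V_k$.

---

**Algorithm 3.1.** Randomized greedy certification of risk.

**Input:** Risk functional $\mathcal R$, distribution $P$, and tolerance $\tau>0$.

**Output:** An interval of length at most $\tau$ containing $\mathcal R[X]$.

1. Set $k=0$ and $S_0=\emptyset$.
2. Compute $U_k=\mathcal R[X_k+2\epsilon_k]$, a subgradient $\vartheta_k$ of $\mathcal R$ at $X_k+2\epsilon_k$, and $g_k=\mathbb E[\vartheta_k\epsilon_k]$.
3. If $3g_k\le\tau$, set $N=k$ and return $[U_k-3g_k,\,U_k]$.
4. Draw $\xi_k$ from the density $\vartheta_k\epsilon_k/g_k$ with respect to $P$.
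5. Solve the FOM at $\xi_k$, set $S_{k+1}=S_k\cup\{\xi_k\}$, increase $k$ by one, and go to step 2.

---

For CVaR, step 4 samples the upper tail of $X_k+2\epsilon_k$ in proportion to $\epsilon_k$. The factor 2 ensures that $X_k+2\epsilon_k\ge X+\epsilon_k$. As a result, the computable number $g_k$ controls the unknown number $G(\epsilon_k)$. Write $\mu_k(e)=\mathbb E[\vartheta_ke]$.

**Lemma 3.1.** *Under (2.1), $\mathcal R[X]\in[U_k-3g_k,U_k]$ for every $k$. Moreover, with $c=3$,*

$$G(\epsilon_k)+\mu_k(e)\le G(e)+c\,g_k\qquad\text{for all }0\le e\in L^p.\tag{3.1}$$

*Proof.* Monotonicity gives $U_k\ge\mathcal R[X+\epsilon_k]\ge\mathcal R[X]$. Since $X-X_k-2\epsilon_k\ge-3\epsilon_k$, inequality (2.3) gives

$$\mathcal R[X+e]\ge U_k+\mu_k(e)-3g_k.$$

Taking $e=0$ proves the first claim. Using $U_k\ge\mathcal R[X+\epsilon_k]$ and subtracting $\mathcal R[X]$ proves (3.1). ∎

Inequality (3.1) lets us compare with spaces that the algorithm never sees. An error that has little effect on the true risk is also small under $\mu_k$, relative to the current uncertainty. This holds even when $\mu_k$ is supported far from the true risk region.

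### 3.2. Bounding the number of FOM solves.

The next lemma limits how often a fixed subspace can approximate a new snapshot much better than the current snapshot space does.

**Lemma 3.2.** *Let $V_0\subset H$ be finite-dimensional and $V_{k+1}=V_k+\operatorname{span}\{y_k\}$. Let $\dim W\le m$ and $\lambda,\eta>0$. The number of indices $k$ with*

$$\operatorname{dist}(y_k,V_k)>(1+\lambda)\operatorname{dist}(y_k,W)+\lambda\eta\operatorname{dist}(y_k,V_0)\tag{3.2}$$

*is at most $m\log(1+\eta^{-2})/\log(1+\lambda^2)$.*

*Proof.* Project all vectors and spaces onto $V_0^\perp$. This preserves the distances to $V_k$ and increases neither the distances to $W$ nor $\dim W$. Hence we may assume $V_0=\{0\}$. If $W=\{0\}$, then (3.2) never holds, so assume otherwise.

Let $\Pi_k$ be the orthogonal projector onto $V_k^\perp$. Define positive definite operators $B_k$ on $W$ by

$$\langle w,B_kw\rangle=\|\Pi_kw\|^2+\eta^2\|w\|^2 .$$

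These operators decrease with $k$, and $\eta^2I\le B_k\le(1+\eta^2)I$. Therefore $\det B_0/\det B_k\le(1+\eta^{-2})^m$. It suffices to show that (3.2) implies $\det B_k\ge(1+\lambda^2)\det B_{k+1}$.

Suppose that (3.2) holds. Put $q=\Pi_ky_k/\|\Pi_ky_k\|$, and let $v$ and $w$ be the orthogonal projections of $q$ and $y_k$ onto $W$. Then $B_k=B_{k+1}+v\otimes v$. With $r=\|y_k-w\|$,

$$\langle v,w\rangle=\langle q,w\rangle\ge\|\Pi_ky_k\|-r>\lambda(r+\eta\|y_k\|).$$

In particular, $w\ne0$. Since $\Pi_{k+1}y_k=0$, we also have $\langle w,B_{k+1}w\rangle\le r^2+\eta^2\|y_k\|^2$. The matrix determinant lemma and the Cauchy–Schwarz inequality give

$$\frac{\det B_k}{\det B_{k+1}}=1+\langle v,B_{k+1}^{-1}v\rangle\ge1+\frac{\langle v,w\rangle^2}{\langle w,B_{k+1}w\rangle}\ge1+\lambda^2 .\qquad∎$$

**Theorem 3.3.** *Let $\mathcal R:L^p\to\mathbb R$ be convex and monotone, and set $K=48\kappa$. Define $M$ in either of the following ways.*

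*(a) If Assumption 2.1 holds, let*

$$M=2\log_2(37\kappa)\sum_{j\ge0}m_K(2^j\tau).$$

*(b) If only (2.1) is assumed, let*

$$M=2\,m_K(\tau)\log_2\Big(13\Big(1+\frac{G(\kappa\|y\|)}{\tau}\Big)\Big).$$

*Then Algorithm 3.1 stops almost surely, its interval contains $\mathcal R[X]$, and*

$$\mathbf EN\le2M,\qquad\mathbf P(N\ge n)\le e^{-n/8}\quad\text{for all integers }n\ge4M.$$

*Proof.* The interval is valid by Lemma 3.1. We keep the constant $c=3$ symbolic, so that $K=16c\kappa$, because section 5 reuses the argument. Write $\Delta_k=cg_k$. Then $N$ is the first $k$ with $\Delta_k\le\tau$.

*Step 1: Successful draws.* For each $k<N$ we will choose a function $h_k\ge0$, determined before $\xi_k$ is drawn, such that

$$\mu_k(h_k)\le g_k/2.\tag{3.3}$$

Call draw $k$ successful if $\epsilon_k(\xi_k)>h_k(\xi_k)$. Given the past, the probability of failure is

$$g_k^{-1}\mu_k\big(\epsilon_k\mathbf 1_{\{\epsilon_k\le h_k\}}\big)\le g_k^{-1}\mu_k(h_k)\le\tfrac12 .$$

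Suppose that every run has at most $M$ successful draws. Then

$$M\ge\sum_{k\ge0}\mathbf P(k<N,\text{ draw }k\text{ succeeds})\ge\tfrac12\sum_{k\ge0}\mathbf P(k<N)=\tfrac12\mathbf EN.$$

For the tail bound, declare all indices $k\ge N$ successful. The success indicators then have conditional means at least $1/2$. If $N\ge n\ge4M$, at most $n/4$ of the first $n$ indicators equal one. By the Azuma–Hoeffding inequality, this has probability at most $e^{-n/8}$. It remains to choose $h_k$ and count the successes.

*Step 2: Case (a).* For each $j\ge0$, fix $W_j$ with $\dim W_j=m_K(2^j\tau)$ and $G(Kd_{W_j})\le2^j\tau$. Let $T_j$ be the first $k$ with $\Delta_k\le2^j\tau$, or $\infty$ if there is none. Then $N=T_0\ge T_1\ge\cdots$, and $T_j=0$ for large $j$. Each $k<N$ therefore lies in exactly one phase $T_{j+1}\le k<T_j$. Both $j$ and $l=T_{j+1}$ are determined before draw $k$.

In this phase $\Delta_k>2^j\tau$. Inequality (3.1) at index $l$ with $e=0$ gives

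$$G(\epsilon_l)\le\Delta_l\le2^{j+1}\tau<2\Delta_k.$$

Now apply (3.1) at index $k$, first with $e=\epsilon_l$ and then with $e=Kd_{W_j}$. Since $G(\epsilon_k)\ge0$,

$$\mu_k(\epsilon_l)\le3\Delta_k,\qquad\mu_k(Kd_{W_j})\le2\Delta_k.$$

Hence (3.3) holds for

$$h_k=\frac{\epsilon_l}{12c}+\frac{Kd_{W_j}}{8c}.$$

By Assumption 2.1 and $K=16c\kappa$, a successful draw satisfies

$$d_k(\xi_k)>2d_{W_j}(\xi_k)+\frac{d_l(\xi_k)}{12c\kappa}.$$

Apply Lemma 3.2 to the spaces $V_l\subset V_{l+1}\subset\cdots$, with $\lambda=1$ and $\eta=1/(12c\kappa)$. The phase contains at most

$$m_K(2^j\tau)\log_2\big(1+(12c\kappa)^2\big)\le2\log_2\big((12c+1)\kappa\big)\,m_K(2^j\tau)$$

successes. Summing over $j$ gives $M$.

*Step 3: Case (b).* Let $\Gamma=1+G(\kappa\|y\|)/\tau$, and take $W_0$ as above. For $k<N$, inequality (3.1) gives $\mu_k(\kappa\|y\|)\le\Gamma\Delta_k$ and $\mu_k(Kd_{W_0})\le2\Delta_k$. Thus (3.3) holds for

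$$h_k=\frac{\kappa\|y\|}{4c\Gamma}+\frac{Kd_{W_0}}{8c}.$$

By (2.1), a success implies $d_k>2d_{W_0}+\|y\|/(4c\Gamma)$ at $\xi_k$. Lemma 3.2 with $V_0=\{0\}$ and $\lambda=1$ allows at most $m_K(\tau)\log_2(1+144\Gamma^2)\le M$ successes. ∎

### 3.3. Convergence rates for CVaR.

Let $\mathcal R=\mathrm{CVaR}_\beta$ and $t=\mathrm{VaR}_\beta[X]$. For $\delta\ge0$, define the enlarged risk region and its width by

$$\mathbb G^\delta=\{\xi:X(\xi)\ge t-\delta\},\qquad w_n(\delta)=\inf_{\dim W\le n}\mathrm{CVaR}_\beta\big[d_W\mathbf 1_{\mathbb G^\delta}\big].$$

The set $\mathbb G^0$ is the risk region of [12]. The width $w_n(\delta)$ is at most the Kolmogorov width $\inf_{\dim W\le n}\sup_{\mathbb G^\delta}d_W$. It is also at most the mean width $\inf_{\dim W\le n}\mathbb E[d_W\mathbf 1_{\mathbb G^\delta}]/\alpha$.

Suppose that $y(\Xi)$ is relatively compact and that $\|y\|\le B$. For $\delta>0$, let $n_\delta$ be the smallest dimension of a space $W$ with $Kd_W\le\delta$ on $\Xi$. Let $p_\delta$ be the largest number of points of $y(\Xi)$ whose pairwise distances exceed $\delta/(12\kappa)$. Both numbers are finite and independent of $\tau$ and $\beta$. Set $J=\max\{0,\lceil\log_2(KB/\tau)\rceil\}$.

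**Corollary 3.4.** *Let Assumption 2.1 hold, let $y(\Xi)$ be relatively compact, and fix $\delta>0$.*

*(a) If $w_n(\delta)\le A(n+1)^{-s}$ for some $A,s>0$ and all $n\ge0$, then*

$$\mathbf EN\le4\log_2(37\kappa)\Big(\frac{(KA/\tau)^{1/s}}{1-2^{-1/s}}+n_\delta J\Big).$$

*(b) If $\tau\le3\kappa B/4$ and some $n$-dimensional space $W$ satisfies $d_W\le\tau^2/(144\kappa^2B)$ on $\mathbb G^\delta$, then $\mathbf EN\le8n+2p_\delta$. In particular, if the Kolmogorov widths of $y(\mathbb G^\delta)$ are $O(e^{-bn^\gamma})$ with $b,\gamma>0$, then $\mathbf EN=O(\log^{1/\gamma}(1/\tau))$ as $\tau\to0$.*

*Proof.* (a) Given $\sigma>0$, put $n=\lfloor(KA/\sigma)^{1/s}\rfloor$, so that $Kw_n(\delta)<\sigma$. Choose $W'$ of dimension at most $n$ with $K\,\mathrm{CVaR}_\beta[d_{W'}\mathbf 1_{\mathbb G^\delta}]\le\sigma$. Let $W$ be the sum of $W'$ and a space realizing $n_\delta$. Outside $\mathbb G^\delta$ we have $Kd_W\le\delta<t-X$. Lemma 2.3 therefore gives $G(Kd_W)\le\sigma$, so $m_K(\sigma)\le n_\delta+(KA/\sigma)^{1/s}$. Also $m_K(2^j\tau)=0$ for $j\ge J$. Now apply Theorem 3.3(a).

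(b) Lemma 2.3 gives $G((t-X)_+)=0$, so $\mu_k((t-X)_+)\le3g_k$ by (3.1). Also $\mu_k(1)=1$, and $\tau<3g_k$ for $k<N$. Hence (3.3) holds for $h_k=((t-X)_++\tau)/12$.

A successful draw outside $\mathbb G^\delta$ has $d_k(\xi_k)>\delta/(12\kappa)$. The corresponding snapshots are pairwise separated by more than this distance, so there are at most $p_\delta$ of them.

Put $\omega=\tau/(12\kappa B)\le1/16$. A successful draw inside $\mathbb G^\delta$ has $d_k(\xi_k)>\omega B$ and $d_W(\xi_k)\le\omega^2B$. It satisfies (3.2) with $V_0=\{0\}$, $\lambda=1/(4\omega)$, and $\eta=\omega^2$, because the right-hand side is at most $3\omega B/4$. Since $\lambda^2\ge\omega^{-1}$, the number of such draws is at most

$$n\,\frac{\log(1+\omega^{-4})}{\log(1+\omega^{-1})}\le4n.$$

Step 1 of the proof of Theorem 3.3 finishes the argument. ∎

The states outside $\mathbb G^\delta$ enter only through $B$, $n_\delta$, and $p_\delta$. Slowly decaying global widths, caused for instance by singular parameter dependence away from the tail, do not affect these rates. The algorithm does not need to know $\delta$ or the location of the tail.

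### 3.4. Implementation with a finite sample.

Theorem 3.3 applies to discrete distributions. On a finite sample, one CVaR iteration consists of evaluating the ROM at the sample points, sorting, and making one weighted draw. The required sample size has no explicit dependence on the number of parameters.

**Corollary 3.5.** *Let $\mathcal R=\mathrm{CVaR}_\beta$, let Assumption 2.1 hold, and suppose that $|X|\le B$ and $\|y\|\le B$. With $K$ and $J$ as above and $\zeta\in(0,1)$, draw*

$$n\ge\frac{2(K+2)^2B^2}{\alpha^2\tau^2}\ln\frac{2(J+1)}{\zeta}$$

*independent parameters from $P$. Run Algorithm 3.1 on their empirical distribution with tolerance $2\tau$. With probability at least $1-\zeta$ over the sample, both of the following hold:*

*(i) the returned interval, widened by $\tau/2$ at each end, contains $\mathrm{CVaR}_\beta[X]$;*

*(ii) conditionally on the sample, $N$ satisfies the bounds of Theorem 3.3(a) with the value of $M$ for $P$ and $\tau$.*

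*Proof.* Consider the $J+1$ fixed random variables $X$ and $X+Kd_{W_j}$, $0\le j<J$, where $W_j$ is as in the proof of Theorem 3.3. Each takes values in an interval of length $(K+2)B$. By (2.4), its empirical and true CVaR differ by at most $(K+2)B/\alpha$ times the uniform distance between the two distribution functions. That distance exceeds $u$ with probability at most $2e^{-2nu^2}$ [13].

Hence, with probability at least $1-\zeta$, all $J+1$ differences are at most $\tau/2$. This gives (i). It also shows that the empirical value of $G(Kd_{W_j})$ is at most $2^j\tau+\tau\le2^j(2\tau)$ for $j<J$. For $j\ge J$ the zero space suffices. Theorem 3.3(a) for the empirical distribution gives (ii). ∎

## 4. Lower bounds for risk estimation.

Section 4.1 specifies the class of algorithms and gives a lower bound for individual problems. Section 4.2 shows that the sum in Theorem 3.3 is necessary, and section 4.3 shows that randomization is necessary.

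### 4.1. Certifying algorithms.

A *problem* consists of $\Xi$, $P$, $y$, $X$, and ROMs $(X_S,\epsilon_S)$ satisfying Assumption 2.1. An algorithm knows $\Xi$, $P$, $\mathcal R$, $\kappa$, and $\tau$. A solve at $\xi$ reveals $y(\xi)$ and $X(\xi)$. At no cost, the algorithm may inspect the entire functions $X_S$ and $\epsilon_S$ for every subset $S$ of the parameters solved so far. It may be adaptive and randomized, and it stops by returning an interval of length at most $\tau$.

We call the algorithm *certifying* if every interval it returns contains $\mathcal R[X]$, on every problem and for every outcome of its random choices. Algorithm 3.1 is certifying.

**Proposition 4.1.** *Suppose that a problem satisfies $|X-X_S|\le(1-\theta)\epsilon_S$ for all $S$, where $\theta\in(0,1]$. Then every run of every certifying algorithm on this problem makes at least $m_\theta(\tau)$ solves.*

*Proof.* Suppose that a run stops after solving at the set $S^*$. Define a second problem with the same $y$ and $\epsilon_S$ and with QoI $X'=X+\theta d_{S^*}$. Set $X'_S=X_S$ for $S\subset S^*$, and $X'_S=X'$ otherwise.

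For $S\subset S^*$ we have $d_{S^*}\le d_S\le\epsilon_S$, so $|X'-X'_S|\le\epsilon_S$. Thus the second problem satisfies Assumption 2.1. Since $X'=X$ on $S^*$, the same random choices produce the same run on it. The returned interval contains both $\mathcal R[X]$ and $\mathcal R[X']$. Hence $G(\theta d_{S^*})\le\tau$, and $|S^*|\ge\dim V_{S^*}\ge m_\theta(\tau)$. ∎

Doubling any valid error bound produces slack $\theta=1/2$. For CVaR with $P(X=t)=0$, Lemma 2.3 and the proof above give $\theta w_N(0)\le\tau$. Suppose in addition that $y(\Xi)$ is relatively compact, and that $w_n(0)$ and $w_n(\delta)$ are both of exact order $n^{-s}$ for some $\delta>0$. By Corollary 3.4, the optimal cost of certification on that individual problem is then of exact order $\tau^{-1/s}$, and Algorithm 3.1 attains it.

### 4.2. The sum over tolerances is necessary.

The terms with $j>0$ in (1.1) pay for finding the risk region. The next theorem shows that this cost is unavoidable for every prescribed sequence of bounds on the risk dimensions.

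**Theorem 4.2.** *Let $K\ge1$, $\ell=1+\lceil\log_2K\rceil$, and $\tau>0$. Let $n_0\ge n_1\ge\cdots$ be nonnegative integers that are eventually zero. Let $\mathcal P_\beta$ be the class of $\mathrm{CVaR}_\beta$ problems with finite $\Xi$, $\epsilon_S=d_S$, and $m_K(2^j\tau)\le n_j$ for all $j\ge0$. Then*

$$\sup_{\mathcal P_\beta}\mathbf EN\ge\frac1{4(\ell+1)}\sum_{j\ge2\ell}n_j\tag{4.1}$$

*in each of the following cases.*

*(a) The level $\beta\in(0,1)$ is arbitrary and the algorithm is certifying.*

*(b) The level satisfies $\beta\ge\beta_0$, where $\beta_0<1$ depends on $K$ and $(n_j)$, and on each problem in $\mathcal P_\beta$ the returned interval contains $\mathrm{CVaR}_\beta[X]$ with probability at least $3/4$.*

*Proof.* We may assume that $n_{2\ell}>0$ and that the supremum in (4.1) is finite.

*Step 1: The problems.* Take $n_{2\ell}$ complete binary trees with depths $D_i\ge0$. Choose the depths so that, for each $d\ge0$, exactly $n_{2d+2\ell}$ of them are at least $d$. Then

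$$T:=\sum_i(D_i+1)=\sum_{d\ge0}n_{2d+2\ell}\ge\frac12\sum_{j\ge2\ell}n_j.\tag{4.2}$$

Let $\Xi$ consist of all $\Lambda$ leaves and one further point $o$. Each leaf has probability $\pi$, and $o$ has the remaining probability. In the two cases, set

$$\text{(a)}\quad\pi=\frac{\min\{\alpha,\beta\}}{\Lambda},\qquad a_i=2^{D_i}\,\frac{\alpha}{\pi}\,\frac{2\tau(D_i+1)}{T};$$

$$\text{(b)}\quad\pi=\frac1{2\Lambda},\qquad a_i=2^{D_i}\,2\tau,\qquad\beta_0=1-\pi.$$

In both cases $P(\{o\})\ge\alpha$.

Assign orthonormal vectors $e_v$ to the nodes of all trees. Put $y(o)=0$. For a leaf $x$ of tree $i$, whose ancestor at depth $r$ is denoted $x|r$, put

$$y(x)=a_i\Big(Ke_{x|0}+\sum_{r=1}^{D_i}2^{-r}e_{x|r}\Big).$$

Each tree has a hidden leaf $x_i^*$ and a hidden bit $b_i\in\{0,1\}$. Let $q(x)$ be the depth of the deepest common ancestor of $x$ and $x_i^*$. Define

$$X(o)=0,\qquad X(x)=-Ka_i2^{-q(x)}\quad(x\ne x_i^*),\qquad X(x_i^*)=b_ia_i2^{-D_i}.$$

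Since $P(X\ge0)\ge\alpha$, we have $\mathrm{CVaR}_\beta[X]=\mathrm{CVaR}_\beta[X_+]$. In case (a), $P(X>0)\le\alpha$, and this value is $\sum_ib_i\,2\tau(D_i+1)/T$. In case (b), every leaf has probability at least $\alpha$, and the value is $2\tau\max_ib_i$.

*Step 2: Their risk dimensions.* Suppose that $y(x_i^*)\in W$. For every other leaf $x$ of tree $i$,

$$d_W(x)\le\|y(x)-y(x_i^*)\|\le a_i2^{-q(x)}.$$

Hence $X+Kd_W\le X_+$ on that tree. The span of all $y(x_i^*)$ therefore has $G(Kd_W)=0$, which gives $m_K(2^j\tau)\le n_{2\ell}\le n_j$ for $j<2\ell$.

For $j\ge2\ell$, put $d=\lfloor(j-2\ell)/2\rfloor$ and $W=\operatorname{span}\{y(x_i^*):D_i>d\}$. Its dimension is $n_{2d+2+2\ell}\le n_j$. Let $O$ be the set of leaves of the trees with $D_i\le d$. Then $X+Kd_W\le X_++K\|y\|\mathbf 1_O$, and $\|y\|\le2Ka_i$ on tree $i$. Use subadditivity, and bound CVaR by the mean divided by $\alpha$ in case (a) and by the supremum in case (b). This gives

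$$G(Kd_W)\le\mathrm{CVaR}_\beta\big[K\|y\|\mathbf 1_O\big]\le4K^24^d\tau\le2^{2\ell+2d}\tau\le2^j\tau .$$

*Step 3: The ROMs.* Regard the path to $x_i^*$, followed by $b_i$, as a hidden string of $D_i+1$ bits. If $S$ contains no leaf of tree $i$, set $r_i(S)=0$. Otherwise, let $u$ be the largest value of $q$ on the leaves of $S$ in that tree, and set $r_i(S)=\min\{u+\ell,D_i+1\}$.

For a leaf $x$ of tree $i$, set $X_S(x)=X(x)$ if $q(x)<r_i(S)$, and $X_S(x)=0$ otherwise. Set $X_S(o)=0$ and $\epsilon_S=d_S$.

To verify (2.1), only leaves with $q(x)\ge r_i(S)$ need attention. For these, $r_i(S)\le D_i$ and $|X(x)|\le Ka_i2^{-r_i(S)}$. If $r_i(S)=0$, the root coordinate gives $d_S(x)\ge Ka_i$. Otherwise $r_i(S)=u+\ell$. The node $x_i^*|(u+1)$ is then an ancestor of $x$ but of no leaf in $S$, so

$$d_S(x)\ge a_i2^{-u-1}\ge Ka_i2^{-u-\ell}.$$

Thus all these problems belong to $\mathcal P_\beta$.

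The functions $y$ and $\epsilon_S$ do not depend on the hidden strings. Everything else that the algorithm has seen after solving at $S$ is determined by the first $r_i(S)$ bits of each string. We say that these bits are revealed.

*Step 4: A solve reveals few bits.* Set all $b_i=0$, and choose the hidden leaves independently and uniformly. Condition on the algorithm's random numbers and on the bits revealed so far. The remaining path bits are independent and uniform, because the updated value of $r_i$ is always determined by the bits revealed up to that value.

A solve at a leaf $x$ of tree $i$ increases $r_i$ by at most $\ell+(q(x)-r_i)_+$. For $v\ge1$, the conditional probability that $q(x)\ge r_i+v$ is at most $2^{-v}$. The expected increase is therefore at most $\ell+1$.

Let $\mathcal F$ be the set of indices with $r_i=D_i+1$ at termination. Summing the increments over the solves gives

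$$\mathbf E\sum_{i\in\mathcal F}(D_i+1)\le(\ell+1)\,\mathbf EN,\tag{4.3}$$

where the expectations include the choice of hidden leaves.

*Step 5: Half of the bits must be revealed.* Changing $b_i$ for indices $i\notin\mathcal F$ does not change the run.

In case (a), change all these bits to one. The returned interval must contain both $0$ and $\sum_{i\notin\mathcal F}2\tau(D_i+1)/T$. Hence $\sum_{i\in\mathcal F}(D_i+1)\ge T/2$.

In case (b), draw an independent index $I$ that equals $i$ with probability $(D_i+1)/T$. Compare the run with the run that uses the same random numbers but has $b_I=1$. With probability at least $1/2$, the first interval contains $0$ and the second contains $2\tau$. On this event the runs differ, so $I\in\mathcal F$. Consequently, $\mathbf E\sum_{i\in\mathcal F}(D_i+1)=T\,\mathbf P(I\in\mathcal F)\ge T/2$.

In both cases, (4.3) gives $\mathbf EN\ge T/(2(\ell+1))$ on average over the hidden leaves, and therefore for some choice of them. Now use (4.2). ∎

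Take $K=48\kappa$, and consider all CVaR problems that satisfy Assumption 2.1 and $m_K(2^j\tau)\le n_j$ for every $j$. Algorithm 3.1 with tolerance $4^\ell\tau$ has expected cost at most $4\log_2(37\kappa)\sum_{j\ge2\ell}n_j$ on this class. By (4.1), this is at most a constant times the best possible worst-case cost of certification at tolerance $\tau$. Both constants depend only on $\kappa$.

A sequence $(n_j)$ that is constant and then drops to zero shows that the logarithm in Theorem 3.3(b) cannot be removed. Case (b) shows that importance sampling and other Monte Carlo methods cannot improve the bound uniformly in $\beta$.

### 4.3. Randomization is necessary.

**Proposition 4.3.** *Let $\beta,\tau\in(0,1)$, $K\ge1$, and $N_0\in\mathbb N$. For every deterministic certifying algorithm there is a $\mathrm{CVaR}_\beta$ problem with $\epsilon_S=d_S$, $\|y\|=1$, and $m_K(\tau)\le1$ on which it makes more than $N_0$ solves.*

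*Proof.* Let $P$ be uniform on $\Xi=\{1,\dots,n\}$, where $n$ is so large that $KN_0\le\alpha\tau n$ and $1-N_0/n>\tau$. Let $e_0,\dots,e_n$ be orthonormal. Answer the algorithm with $y(i)=e_i$, $X(i)=0$, $X_S=0$, and $\epsilon_S=\mathbf 1_{\Xi\setminus S}$, until it stops or requests solve number $N_0+1$. Let $S^*$ be the set solved up to that point.

Define $y(i)=e_i$ on $S^*$ and $y(i)=e_0$ elsewhere. The answers are correct for the problem with $X=X_S=0$ and $\epsilon_S=d_S$. For $W=\operatorname{span}\{e_0\}$, this problem has $G(Kd_W)\le KN_0/(\alpha n)\le\tau$.

The answers are also correct for the QoI $X'=\mathbf 1_{\Xi\setminus S^*}$, with $X'_S=0$ for $S\subset S^*$ and $X'_S=X'$ otherwise. Its CVaR is at least $1-N_0/n>\tau$. No interval of length $\tau$ is valid for both problems, so the algorithm cannot have stopped. ∎

The proposition applies in particular to deterministic rules that maximize the error bound over an $\epsilon$-risk region. On the same problems with $K=48$, Theorem 3.3(b) gives Algorithm 3.1 the bound $\mathbf EN\le4\log_2(13(1+1/\tau))$, independently of $N_0$.

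## 5. Adaptive ROM construction for risk-averse design.

Now let $y$ and $X$ also depend on a design $z\in Z$. Snapshots are taken at pairs $(z,\xi)$, and Assumption 2.1 is imposed on $Z\times\Xi$. We assume that $X(z,\cdot)$ and $\|y(z,\cdot)\|$ belong to $L^p$ for each $z$. The objective is $\mathcal J(z)=\mathcal R[X(z,\cdot)]$, and $\mathcal J^*=\inf_Z\mathcal J$ is assumed finite. No convexity in $z$ is required. For $e\ge0$, define

$$G^{\rm opt}(e)=\sup_{z\in Z}\Big\{\mathcal R[(X+e)(z,\cdot)]-\mathcal J(z)-\big(\mathcal J(z)-\mathcal J^*\big)\Big\}.$$

Thus the effect of an error at a design is discounted by the suboptimality of that design. We have $G^{\rm opt}(e)\ge G^{\rm opt}(0)=0$. Define $m_K^{\rm opt}$ as in Definition 2.2, with $G^{\rm opt}$ in place of $G$.

Modify Algorithm 3.1 as follows. Set

$$U_k(z)=\mathcal R[(X_k+2\epsilon_k)(z,\cdot)],\qquad L_k(z)=\mathcal R[(X_k-\epsilon_k)(z,\cdot)].$$

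Choose a global minimizer $z_k$ of $2L_k-U_k$, which we assume to exist. This step uses only the ROM. Compute $\vartheta_k$ and $g_k$ at the design $z_k$. If $9g_k\le\tau$, return $z_k$ and the interval $[2L_k(z_k)-U_k(z_k),\,U_k(z_k)]$. Otherwise draw $\xi_k$ as before, and solve the FOM at $(z_k,\xi_k)$.

**Theorem 5.1.** *Under these assumptions, any returned interval has length at most $\tau$ and contains both $\mathcal J^*$ and the objective value of the returned design. Moreover,*

$$\mathbf EN\le4\log_2(109\kappa)\sum_{j\ge0}m^{\rm opt}_{144\kappa}(2^j\tau).$$

*Proof.* Write $U=U_k(z_k)$, $L=L_k(z_k)$, and $\mu_k(e)=\mathbb E[\vartheta_ke(z_k,\cdot)]$. For every $z$,

$$L_k(z)\le\mathcal J(z)\le\mathcal R[(X+\epsilon_k)(z,\cdot)]\le U_k(z).$$

By the choice of $z_k$,

$$0\le G^{\rm opt}(\epsilon_k)\le U-2L+\mathcal J^*.\tag{5.1}$$

Hence $2L-U\le\mathcal J^*\le\mathcal J(z_k)\le U$. Inequality (2.3) gives $L\ge U-3g_k$, so the interval has length at most $6g_k$.

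Inequality (2.3) also gives $\mathcal R[(X+e)(z_k,\cdot)]\ge U+\mu_k(e)-3g_k$. Evaluate the supremum in $G^{\rm opt}(e)$ at $z_k$, and use $\mathcal J(z_k)\le U\le L+3g_k$ and (5.1):

$$G^{\rm opt}(e)\ge U-2L+\mathcal J^*+\mu_k(e)-9g_k\ge G^{\rm opt}(\epsilon_k)+\mu_k(e)-9g_k.$$

This is (3.1) with $c=9$. If the asserted bound is finite, Steps 1 and 2 of the proof of Theorem 3.3 now apply with $G^{\rm opt}$, $c=9$, and $K=144\kappa$. ∎

For CVaR, the bound localizes in both variables. Suppose that $y(Z\times\Xi)$ is relatively compact, and define $n_\delta$ as before on $Z\times\Xi$. If an $n$-dimensional space approximates $y$ within $\sigma/K$ on

$$\big\{(z,\xi):\ \mathcal J(z)\le\mathcal J^*+\delta,\ \ X(z,\xi)\ge\mathrm{VaR}_\beta[X(z,\cdot)]-\delta\big\},$$

then $m^{\rm opt}_K(\sigma)\le n_\delta+n$. To see this, let $W$ be the sum of that space and one realizing $n_\delta$. Designs with $\mathcal J(z)>\mathcal J^*+\delta$ contribute a negative term to $G^{\rm opt}(Kd_W)$. The remaining designs contribute at most $\sigma$, by Lemma 2.3. Algebraic rates for certified global design therefore follow from the widths of the near-tail states of nearly optimal designs.

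## 6. Conclusions.

For ROMs whose error bounds are equivalent to the best approximation error, we have bounded the cost of certifying a monotone convex risk functional by a sum of risk dimensions over dyadic tolerances. A randomized greedy algorithm attains this bound with constants independent of the quantile level and the parameter dimension. For CVaR, the sum is optimal in the worst case up to constant factors in cost and tolerance, and deterministic snapshot selection cannot attain it. This gives a quantitative answer to the question raised in [12]: an unknown risk region can be found and resolved at a cost governed by localized widths.

The results have several limits. They count FOM solves, so the cost of ROM evaluations and of the global ROM optimization in section 5 is separate. They require rigorous error bounds, which we do not establish for the combustion model of [12]. The upper and lower bounds for an individual problem use different magnifications, $48\kappa$ and $\theta$, while Theorem 4.2 matches the magnification in the worst case over a class. The lower bounds treat the ROMs as black boxes and do not cover methods with further access to the state equation. Finally, for a fixed moderate $\beta$ they concern guaranteed intervals only. The best division of a budget between ROM construction and importance sampling for statistical confidence intervals is not determined here.

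## REFERENCES

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, *Improved algorithms for linear stochastic bandits*, in Advances in Neural Information Processing Systems 24, 2011.

[2] F. Bachoc, T. Cesari, and S. Gerchinovitz, *Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates*, in Advances in Neural Information Processing Systems 34, 2021.

[3] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and P. Wojtaszczyk, *Convergence rates for greedy algorithms in reduced basis methods*, SIAM J. Math. Anal., 43 (2011), pp. 1457–1472.

[4] F. Cérou, P. Héas, and M. Rousset, *Adaptive reduced multilevel splitting*, preprint, arXiv:2312.15256.

[5] P. Chen and A. Quarteroni, *Accurate and efficient evaluation of failure probability for partial different equations with random input data*, Comput. Methods Appl. Mech. Engrg., 267 (2013), pp. 233–260.

[6] Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber, *Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations*, Comm. Pure Appl. Math., 78 (2025), pp. 995–1041.

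[7] A. Deshpande and K. Varadarajan, *Sampling-based dimension reduction for subspace approximation*, in Proceedings of the 39th ACM Symposium on Theory of Computing, 2007, pp. 641–650.

[8] A. Deshpande and S. Vempala, *Adaptive sampling and fast low-rank matrix approximation*, in Proceedings of APPROX-RANDOM, 2006, pp. 292–303.

[9] R. DeVore, G. Petrova, and P. Wojtaszczyk, *Greedy algorithms for reduced bases in Banach spaces*, Constr. Approx., 37 (2013), pp. 455–466.

[10] E. N. W. Epperly, *A new analysis of the randomly pivoted Cholesky algorithm*, preprint, arXiv:2608.20633, 2026.

[11] M. Heinkenschloss, B. Kramer, and T. Takhtaganov, *Adaptive reduced-order model construction for conditional value-at-risk estimation*, SIAM/ASA J. Uncertain. Quantif., 8 (2020), pp. 668–692.

[12] M. Heinkenschloss, B. Kramer, T. Takhtaganov, and K. Willcox, *Conditional-value-at-risk estimation via reduced-order models*, SIAM/ASA J. Uncertain. Quantif., 6 (2018), pp. 1395–1423.

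[13] P. Massart, *The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality*, Ann. Probab., 18 (1990), pp. 1269–1283.

[14] Q. P. Nguyen, Z. Dai, B. K. H. Low, and P. Jaillet, *Optimizing conditional value-at-risk of black-box functions*, in Advances in Neural Information Processing Systems 34, 2021.

[15] S. Pieraccini and T. Vanzan, *An adaptive importance sampling algorithm for risk-averse optimization*, J. Comput. Phys., 547 (2026), 114548.

[16] R. T. Rockafellar and S. Uryasev, *Conditional value-at-risk for general loss distributions*, J. Banking Finance, 26 (2002), pp. 1443–1471.

[17] A. Ruszczyński and A. Shapiro, *Optimization of convex risk functions*, Math. Oper. Res., 31 (2006), pp. 433–452.

[18] Y. Sui and Y. Tang, *Certify the decision, not every score: Exact top-k selection from few evaluations*, preprint, arXiv:2610.14996, 2026.

[19] R. Zhao, *The instance-dependent price of certified Lipschitz optimization*, preprint, arXiv:2612.00986, 2026.

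[20] Z. Zou, D. P. Kouri, and W. Aquino, *An adaptive local reduced basis method for solving PDEs with uncertain inputs and evaluating risk*, Comput. Methods Appl. Mech. Engrg., 345 (2019), pp. 302–322.
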